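\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Rm}{\mathrm{R}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\F}[1]{\lVert#1\rVert_{\rm F}}
\newcommand{\op}[1]{\lVert#1\rVert_2}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Matrix Compression via Low Rank\\ and Low Precision Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large matrix that is close to low rank can be stored as a product $LR$ of two thin, coarsely quantized factors. We determine how many bits this takes. The LPLR theorem of Saha, Srivastava and Pilanci gives a budget that grows with the dimensions and the condition number. We propose an algorithm with the same error guarantee and the same order of running time, whose budget depends on the input only through its singular values and is given by a bilinear form of reverse water-filling. We also prove a lower bound for arbitrary encoders and decoders. For $n\times d$ matrices of rank $k$ with $1\ll k\ll\min\{n,d\}$, the two bounds agree up to a factor $1+o(1)$ and $o(1)$ bits per factor entry, for every spectrum and every accuracy. The algorithm rounds one factor to a lattice and the other to the dual lattice. The two bases cancel in the product, so the stored factors lie on uniform scalar grids and still have the efficiency of vector quantization. These factors are entropy coded. For the fixed-length format of LPLR, we show that the published budget is incorrect, and we replace it by upper and lower bounds that match up to a doubly logarithmic term.
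\end{abstract}

\section{Introduction}

Images, embedding tables and the weights of neural networks often have rapidly decaying singular values. Such a matrix $A\in\Real^{n\times d}$ can be compressed in two ways at once. Writing $A\approx LR$ with $L$ tall and $R$ wide reduces the number of entries, and quantizing $L$ and $R$ reduces the cost of each entry.

Saha, Srivastava and Pilanci \cite{lplr} analyzed this combination through their LPLR algorithm, which uses a Gaussian sketch of size $m$ and takes $O(ndm)$ operations. Let $A_k$ be the best rank-$k$ approximation of $A$. Their main theorem (Thms.~3.2 and G.2 there) asserts that
\begin{equation}\label{eq:goal}
\E\F{LR-A}^2\le\Big(1+\frac{k}{m-k-1}\Big)\F{A_k-A}^2+\epsilon .
\end{equation}
For $n\approx d$ and rows of bounded norm, it charges each of the $m(n+d)$ entries about $\frac12\log_2\big(\kappa(A_k)\,\kappa\, nm/(\epsilon\sqrt d)\big)$ bits. Here $\kappa(A_k)=\sigma_1/\sigma_k$, and $\kappa$ is a second condition number. No lower bound is given.

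In this work, we identify the optimal budget $\B^*$ for rank-$k$ matrices, and propose \textbf{Dual-LPLR}, which attains \eqref{eq:goal} with this budget on every input. With ordinary scalar rounding it uses at most $0.255$ bit per entry more than $\B^*$, and with a suitable pair of lattices the excess vanishes as $k$ grows (Thm.~\ref{thm:upper}). No assumption on row norms, conditioning or incoherence is needed. When $k\ll\min\{n,d\}$, no compression scheme of any form does better to first order (Thm.~\ref{thm:lower}). Finally, we show that the theorem of \cite{lplr} is false as stated, and prove a nearly tight replacement in its own storage format (Thm.~\ref{thm:fixed}).

\subsection{Related Works}

\textbf{Quantized low-rank factors}: CALDERA \cite{caldera} extends LPLR to a calibration-weighted error, with a budget that again involves $\sigma_1/\sigma_k$. Amestoy et al.\ \cite{amestoy} and Carson, Chen and Khan \cite{carson} give lower precision to components with smaller singular values. The closest result on optimality is due to Sao et al.\ \cite{sao}. In a model of independent scalar rounding noise, with one range per row of $L$ and per column of $R$, they show that the best leading error over changes of basis is governed by the nuclear norm. A balanced factorization with a random inner rotation attains it up to a logarithmic factor. Our budget replaces the arithmetic mean of the singular values by their geometric mean, and our lower bound assumes no noise model.

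\textbf{Lattice quantization}: Bit allocation across components goes back to Huang and Schultheiss \cite{huang}. Entropy-coded dithered quantization, its $0.255$-bit loss, and the use of shrinkage at low rates are classical \cite{ziv,zamir}, and we use these ideas directly. Ordentlich and Polyanskiy \cite{op} use nested lattices to quantize two given matrices whose product is wanted, and note that some lattices permit integer multiplication. WaterSIC \cite{watersic} comes within $0.255$ bit of the water-filling limit when a single matrix is quantized under a weighted error. In our problem the encoder chooses the factorization and quantizes both factors. We have not seen the cancellation between a lattice and its dual used for this purpose. The lattices we need come from a theorem of Ordentlich, Regev and Weiss \cite{orw}.

\textbf{Lower bounds}: Lee, Wu and Bresler \cite{lwb} prove rate-distortion lower bounds for random subspaces, and Mao and Zhang \cite{mao} find the rate-distortion function of Wishart matrices up to constant factors. Zhang and Saab \cite{zhang} use covering numbers to bound the error of a quantized matrix plus a low-rank correction. Thm.~\ref{thm:lower} gives the exact leading term for each prescribed spectrum.

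\section{Proposed Algorithm}

The algorithm has two ingredients, a quantizer and a rule for allocating bits. We describe them first.

\subsection{Dithered lattice quantizer}\label{sec:quantizer}

Let $\Lambda=\Z^\ell G$ be a lattice of row vectors, and let $M$ be an odd integer. Choose a shortest vector from each coset of $\Lambda$ in $\Lambda/M$, and call the resulting set $\mathcal V$. No nonzero coset is its own negative, so we can arrange that $\mathcal V=-\mathcal V$.

To quantize $T\in\Real^{n\times\ell}$, draw a single offset $o$ uniformly from $\{0,\frac1M,\dots,\frac{M-1}M\}^\ell$. Round each entry of $TG^{-1}$ to a neighboring multiple of $1/M$, independently and without bias, and multiply by $G$. Then add to each row the unique element of $\mathcal V$ that moves it into $(\Z^\ell+o)G$. The result is
\[
\Q_\Lambda(T)=(Z+\mathbf 1o)G,\qquad Z\in\Z^{n\times\ell}.
\]
Put $C_M=|\mathcal V|^{-1}\sum_{v\in\mathcal V}v^\top v+G^\top G/(4M^2)$. We always rescale the lattice so that $\F{C_M}^2=\ell$. For a matrix $X$ with $\op X\le1$, quantization at \emph{fidelity} $x\in(0,1)$ means
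\begin{equation}\label{eq:fidelity}
\widehat X=\sqrt{a/n}\;\Q_\Lambda\big(\sqrt{n/a}\,X\big),\qquad a=1/x-1 .
\end{equation}

The dual lattice $\Lambda^*$, after its own rescaling, has a basis $G'=\mu G^{-\top}$ with $\mu>0$. Hence
\begin{equation}\label{eq:cancel}
\Q_\Lambda(T)\,\Q_{\Lambda^*}(T')^\top=\mu\,(Z+\mathbf 1o)(Z'+\mathbf 1o')^\top .
\end{equation}
The right side is a product of two integer matrices with a zero-point per column and one scale. The lattice affects how the integers are chosen and coded, but plays no role in multiplying them.

\subsection{Bilinear water-filling}\label{sec:water}

Describing a unit vector in $\Real^n$ at fidelity $x$ ideally costs $\frac n2\log\frac1{1-x}$ nats. If $u$ and $v$ are described at fidelities $x$ and $y$, a suitable multiple of $\widehat u\widehat v^\top$ approximates $\sigma uv^\top$ with squared error $\sigma^2(1-xy)$. This suggests the cost
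\[
c(x,y)=\frac n2\log\frac1{1-x}+\frac d2\log\frac1{1-y}.
\]
An \emph{allocation} keeps component $i$ with probability $p_i\in[0,1]$, at fidelities $x_i,y_i\in[0,1)$. Define
\begin{equation}\label{eq:H}
H(\sigma,\epsilon)=\min\Big\{\sum_{i=1}^kp_i\,c(x_i,y_i)\;:\;\sum_{i=1}^k\sigma_i^2(1-p_ix_iy_i)\le\epsilon\Big\},
\qquad \B^*=\frac{H(\sigma,\epsilon)}{\log2}.
\end{equation}
We call the two sums the \emph{cost} and the \emph{error} of the allocation. Lemma~\ref{lem:water} solves \eqref{eq:H} in closed form in terms of one water level, and gives the bounds
\begin{equation}\label{eq:explicit}
\frac{\B^*}{k(n+d)}\le\frac1{2k}\sum_{i=1}^k\log_2^+\frac{2k\sigma_i^2}{\epsilon}\le\frac12\log_2\Big(1+\frac{2\F{A_k}^2}{\epsilon}\Big).
\end{equation}
Unlike classical reverse water-filling, the solution is discontinuous. Near the origin the gain $xy$ is quadratic while the cost is linear, so very coarse components are never worth storing. For $n=d$, each component is either dropped or given at least $0.906$ bit per entry.

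\subsection{Proposed algorithm: Dual-LPLR}

Alg.~\ref{alg} computes a randomized SVD and rounds the singular values up to a geometric grid. Components with the same rounded value receive the same fidelities, so they can be quantized $\ell$ at a time using \eqref{eq:cancel}. Taking $\Lambda=\Z$ gives a purely scalar method. The decoder knows $n,d,k,\epsilon,\delta$ and the quantizers. Everything that depends on $A$, and every random choice that the decoder needs, is written into the message and counted.

\begin{algorithm}[t]
\caption{\textbf{Dual-LPLR}}\label{alg}
\DontPrintSemicolon
\KwIn{$A\in\Real^{n\times d}$, target rank $k$, sketch size $m$, tolerance $\epsilon$, slack $\delta\in(0,\frac12]$, lattice $\Lambda\subset\Real^\ell$.}
\KwOut{Factors $L,R$ of inner dimension at most $k$, and a binary message describing them.}
Draw a Gaussian $S\in\Real^{d\times m}$. Find $P$ with $m$ orthonormal columns whose span contains that of $AS$.\;
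Compute the truncated SVD $\widehat A=P(P^\top A)_k=U\diag(s_1,\dots,s_k)V^\top$.\;
Set $\bar s_i^2=(\delta\epsilon/k)(1+\delta)^{j_i}$, where $j_i\ge0$ is the least integer for which $\bar s_i\ge s_i$.\;
Compute the allocation of Lemma~\ref{lem:water} for $(\bar s,\epsilon)$, and keep index $i$ with probability $p_i$.\;
For each value of $\bar s$, split the kept indices into blocks of size $\ell$ and fewer than $\ell$ singleton blocks. Singletons use $\Z$ in place of $\Lambda$.\;
For each block $I$, with common parameters $\bar s,x,y$, quantize $X=U_I\diag(s_I)/\bar s$ with $\Lambda$ at fidelity $x$, and $V_I$ with $\Lambda^*$ at fidelity $y$. Use fresh randomness each time.\;
\Return{$LR=\sum_I\bar s\,xy\,\widehat X\widehat V_I^\top$, factored by \eqref{eq:cancel}. The message lists the $j_i$, the kept set, the offsets and the arithmetic-coded integers.}
\end{algorithm}

\section{Approximation Error Analysis}

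Throughout, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$, and $\B^*$ is computed from the first $k$ of them. Our main result is the following.

\begin{theorem}[Dual-LPLR approximation error]\label{thm:upper}
Let $A\in\Real^{n\times d}$ be arbitrary, let $k+2\le m\le\min\{n,d\}$, and let $\epsilon>0$. The output of Alg.~\ref{alg} satisfies \eqref{eq:goal}. Write $h=\log(2+\sigma_1^2/\epsilon)$.
\begin{enumerate}
\item[(a)] With $\Lambda=\Z$ and $\delta=10^{-5}$, the expected number of bits is at most
\[\B^*+0.255\,k(n+d)+O(k+h).\]
\item[(b)] For every $\theta\in(0,1)$ there are $\delta$ and $\Lambda$, depending only on $\theta$, for which it is at most
\[(1+\theta)\B^*+\theta\,k(n+d)+O_\theta(n+d+h).\]
\end{enumerate}
The algorithm takes $O(ndm)+O_\theta(k(n+d))$ arithmetic operations, one scalar root search for the water level, and one pass of an arithmetic coder. If $\widehat A$ is replaced by $A_k$, the factor $1+k/(m-k-1)$ becomes $1$.
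\end{theorem}

For the lower bound, a \emph{scheme} is any encoder that maps matrices to a prefix-free set of binary strings, together with any decoder that maps strings to matrices. The two may share randomness and may know the singular values. The decoded matrix need not have low rank.

\begin{theorem}[Optimality]\label{thm:lower}
Let $n\ge d$ and $\rho=(k/d)^{1/3}\le\frac18$. Fix $\sigma_1\ge\dots\ge\sigma_d\ge0$ and $\epsilon>0$, and put
\[\xi=\sqrt{\frac{24\,\sigma_{k+1}^2H(\sigma,\epsilon)}{(n-k)\,\epsilon}}.\]
Suppose a scheme has expected squared error at most $\F{A_k-A}^2+\epsilon$ on every $A$ with these singular values. Then its worst-case expected number of bits on these matrices is at least
\[(1-7\rho)\B^*-C\big(\rho\log(1/\rho)+\xi+\xi^2\big)\,k(n+d),\]
where $C$ is an absolute constant.
\end{theorem}

Explicit constants appear in Thm.~\ref{thm:lowerformal}. The discarded singular values enter only through $\xi$, which is zero for matrices of rank $k$.

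\begin{remark}
Suppose $k\to\infty$, $k/d\to0$, $\xi\to0$, and $\B^*/(k(n+d))$ stays bounded away from zero. Then both theorems give $(1+o(1))\B^*$, with $\theta\to0$ slowly in the first. The term $h$ is negligible by Lemma~\ref{lem:water}(d). For matrices of bounded rank, $\B^*$ is still the true limit (Prop.~\ref{prop:sphere}), but our efficient algorithm is only shown to come within $0.255$ bit per entry of it.
\end{remark}

LPLR uses a more rigid format. All entries of $L$ lie on one grid of $2^\B$ equally spaced points, symmetric about zero, and all entries of $R$ lie on one such grid of $2^{\B'}$ points. We call this the \emph{fixed-length format}.

\begin{theorem}[Fixed-length format (Informal)]\label{thm:fixed}
Suppose the rows of $A$ have norm at most $\Rm$, and let $\eta=\epsilon/(n\Rm^2)\le1$. Factors of inner dimension $k$ satisfying \eqref{eq:goal} can be computed in $O(ndm)$ operations with
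\[
\B=\frac12\log_2\frac1\eta,\qquad \B'=\frac12\log_2\frac{d}{k\eta},
\]
each increased by $\frac12\log_2\log(3k/\eta)+O(1)$. For $\eta\ll1/k$ and $k\ll\min\{n,d\}$, both leading terms are necessary for factors of inner dimension $k$.
\end{theorem}

The formal statements are Thms.~\ref{thm:fixedupper} and \ref{thm:fixedlower}. So condition numbers can be removed in this format too. The term $\frac12\log_2(d/k)$ cannot, which is why Thm.~\ref{thm:upper} uses a different format.

\begin{remark}[The budget claimed for LPLR]
For $n=d$, $k=1$, $m=3$ and $\Rm=\epsilon=1$, Thm.~G.2 of \cite{lplr} asserts that $\B=O(\log\log n)$ suffices. A counting argument shows that $\B\ge\frac16\log_2n-O(1)$ is necessary. App.~\ref{app:counter} gives the details and locates the faulty step.
\end{remark}

\subsection{Analysis outline}

Thm.~\ref{thm:upper} is proved in App.~\ref{app:upper}. We code lattice points with Gaussian weights, so that the length of a codeword depends on the data only through a Euclidean norm. Large individual entries therefore cause no extra loss, and no equalizing transform is needed. Since the quantizer is unbiased, the errors of different blocks add. The product of the two rounding errors matters at low rates, and we control it by showing that a lattice and its dual can both have nearly isotropic Voronoi cells of nearly minimal second moment.

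Thm.~\ref{thm:lower} is proved in App.~\ref{app:lower}, by drawing the singular vectors at random. We first show that a short message says little about $A-A_k$, and that the decoded matrix can be truncated to rank about $k^{1/3}d^{2/3}$ at little cost. The squared cosines of the principal angles between its singular subspaces and those of $A_k$ then form an allocation. Horn's inequality bounds the error of this allocation by the error of the scheme. Negative moments of Wilks' determinant bound its cost by the length of the message.

\subsection{Comparison with baselines}

\begin{table}[t]
\centering\small
\caption{Bits per factor entry for additive error $\epsilon$, with $n\approx d$ and $\sigma_k^2\ge\epsilon/k$. Here $\sigma_{\rm AM}$ and $\sigma_{\rm GM}$ are the arithmetic and geometric means of $\sigma_1,\dots,\sigma_k$. The first three rows omit additive constants. The second takes $\Rm=O(1)$, and the third concerns the leading error term.}\label{tab}
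\begin{tabular}{lll}
\toprule
Algorithm&Bit budget (per entry)&Lower bound\\
\midrule
Direct-SVD \cite{lplr}&$\frac12\log_2\big(k\sigma_1^2\sqrt{nd}/\epsilon\big)$&none\\[2pt]
LPLR, as claimed \cite{lplr}&$\frac12\log_2\big(\kappa(A_k)\kappa\,nm\sqrt{\log(mn^2/\epsilon)}/(\epsilon\sqrt d)\big)$&none\\[2pt]
Balanced and rotated \cite{sao}&$\frac12\log_2\big(k\sigma_{\rm AM}^2\log(k(n+d))/\epsilon\big)$&within a noise model\\[2pt]
\textbf{Dual-LPLR}, $\Lambda=\Z$&at most $\frac12\log_2\big(2k\sigma_{\rm GM}^2/\epsilon\big)+0.255$&for all schemes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{LPLR}: Tab.~\ref{tab} lists the budgets. By \eqref{eq:explicit}, our budget per entry is bounded in terms of the relative accuracy $\epsilon/\F{A_k}^2$ alone, and it is paid on $k(n+d)$ entries instead of $m(n+d)$. For $n=d$ and $\eta\le1$, it is at most $\frac12\log_2(4.3/\eta)$, apart from the header. The two thresholds claimed in \cite[Thm.~G.2]{lplr} average at least $\frac12\log_2\big(11\kappa(A_k)\kappa m/(\eta\sqrt d)\big)$. Our budget is thus below even the claimed one whenever $\kappa(A_k)\kappa m\ge\sqrt d$.

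\textbf{Direct-SVD and balanced factors}: Up to constants, the saving per entry is $\frac14\log_2(nd)+\log_2(\sigma_1/\sigma_{\rm GM})$ over direct-SVD. Over the method of \cite{sao}, which also stores $n+d$ ranges, it is $\frac12\log_2\log(k(n+d))+\log_2(\sigma_{\rm AM}/\sigma_{\rm GM})$. These methods do have one advantage: fixed-length entries can be read without first running a decoder.

\section{Conclusions}

We have determined, to first order, the number of bits needed to store a low-rank matrix with a given spectrum to a given accuracy. For growing rank, a product of two entropy-coded factors on uniform grids reaches this limit, and it can be computed at the cost of a randomized SVD. The results are theoretical, and we report no experiments. The lattices in Thm.~\ref{thm:upper}(b) are not explicit, and the constants grow quickly as $\theta\to0$. The exact limit for rank proportional to the dimension remains open.

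\appendix

\section{Notations}

We write $\log$ for the natural logarithm and $\log_2^+t=\max\{\log_2t,0\}$. A string of $b$ bits has length $b\log2$ \emph{nats}. The trace inner product is $\langle X,Y\rangle=\Tr(X^\top Y)$, the Loewner order is $\preccurlyeq$, and $X_I$ consists of the columns of $X$ indexed by $I$. A \emph{Haar} matrix is uniformly distributed among matrices of its shape with orthonormal columns. The unit ball in $\Real^j$ has volume $\omega_j$. Stirling's formula gives $c\,j^{-1/2}(2\pi e/j)^{j/2}\le\omega_j\le(2\pi e/j)^{j/2}$ for an absolute $c>0$. Operation counts refer to exact real arithmetic.

\section{Preliminaries}

\subsection{Linear algebra inequalities}

We use Horn's inequality \cite[\S3.3]{horn} in the form
\begin{equation}\label{eq:horn}
\F{XYZ}^2\le\sum_i\sigma_i(X)^2\sigma_i(Y)^2\sigma_i(Z)^2 .
\end{equation}
The next lemma is a matrix form of a known property of hard thresholding \cite{shen}.

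\begin{lemma}[Truncation]\label{lem:trunc}
Let $X$ have rank at most $k$, and let $Y_r$ be a best rank-$r$ approximation of $Y$, where $r>k$. Then $\F{X-Y_r}\le\big(1+\sqrt{k/(r-k)}\big)\F{X-Y}$.
\end{lemma}
\begin{proof}
Let $\Pi_1,\Pi_2$ project onto the complements of the top $r$ left and right singular subspaces of $Y$. Put $T=Y-Y_r=\Pi_1Y\Pi_2$ and $X'=\Pi_1X\Pi_2$. Let $\Pi$ project onto the column space of $X'$, which has dimension at most $k$. Then
\[X-Y_r=\big[(X-Y)-(X'-T)\big]+\Pi(X'-T)+\Pi T .\]
The bracket is orthogonal to every matrix of the form $\Pi_1W\Pi_2$, and so to both $X'-T$ and $\Pi(X'-T)$. The first two terms together therefore have norm at most $\F{X-Y}$. Also $\F{\Pi T}\le\sqrt k\,\op T$, and the Eckart--Young theorem gives $(r-k)\op T^2\le\sum_{j>k}\sigma_j(Y)^2\le\F{X-Y}^2$.
\end{proof}

\begin{lemma}[Gaussian sums]\label{lem:theta}
If $T\in\Real^{\ell\times\ell}$ is triangular with nonzero diagonal entries $t_j$, then for $v>0$,
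\[\sum_{z\in\Z^\ell}e^{-\lVert Tz\rVert^2/(2v)}\le\prod_{j=1}^\ell\Big(1+\frac{\sqrt{2\pi v}}{|t_j|}\Big).\]
\end{lemma}
\begin{proof}
A nonnegative unimodal function satisfies $\sum_{z\in\Z}f(z)\le\max f+\int f$. Apply this to the variable that occurs in only one coordinate of $Tz$, and use induction on $\ell$.
\end{proof}

\subsection{Probability and random matrix theory}

The first lemma is the argument of \cite{hmt}, with the observation that its comparison matrix has rank at most $k$.

\begin{lemma}[Randomized SVD]\label{lem:rsvd}
In Alg.~\ref{alg}, we have $s_i\le\sigma_i$, $U^\top(A-\widehat A)=0$, and
$\E\F{A-\widehat A}^2\le\big(1+\frac k{m-k-1}\big)\F{A-A_k}^2$.
\end{lemma}
\begin{proof}
The first two claims follow from the SVD of $P^\top A$. Take the entries of $S$ to have unit variance, and let $W$ contain the top $k$ right singular vectors of $A$. Among matrices of rank at most $k$ with columns in the span of $P$, the closest to $A$ is $\widehat A$. One such matrix is
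\[AS(W^\top S)^\dagger W^\top=A_k+(A-A_k)S(W^\top S)^\dagger W^\top .\]
Since $(A-A_k)W=0$, its squared distance from $A$ is $\F{A-A_k}^2+\F{(A-A_k)S(W^\top S)^\dagger}^2$, and $(A-A_k)S$ is independent of $W^\top S$. The last term thus has mean $\F{A-A_k}^2\,\E\F{(W^\top S)^\dagger}^2$. By the formula for the inverse Wishart mean, $\E\F{(W^\top S)^\dagger}^2=k/(m-k-1)$.
\end{proof}

\begin{lemma}[Haar matrices are subgaussian]\label{lem:haar}
If $O$ is a Haar $p\times q$ matrix with $q\le p$, then $\E e^{\langle O,W\rangle}\le e^{3\F W^2/(2p)}$ for every $W$.
\end{lemma}
\begin{proof}
A standard Gaussian matrix has polar decomposition $OK$, where $O$ is Haar and independent of the positive semidefinite factor $K$. By rotation invariance, $\E K=\mu I$ for some $\mu>0$. We have $\E\Tr K^2=pq$ and $\E\Tr K^4=pq(p+q+1)$. H\"older's inequality $\E\Tr K^2\le(\E\Tr K)^{2/3}(\E\Tr K^4)^{1/3}$ gives $\mu^2\ge p^2/(p+q+1)\ge p/3$. By Jensen's inequality, $\E e^{\langle O,W\rangle}\le\E e^{\langle OK,W\rangle/\mu}=e^{\F W^2/(2\mu^2)}$.
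\end{proof}

\begin{lemma}[Principal angles]\label{lem:wilks}
Let $U$ be a Haar $n\times k$ matrix, and let $\Pi$ be a fixed orthogonal projector of even rank $r$. If $2(r+k)/n\le\tau<1$, then
\[\E\det(I-U^\top\Pi U)^{-(1-\tau)n/2}\le(2/\tau)^{kr/2}.\]
\end{lemma}
\begin{proof}
The determinant has Wilks' distribution. It is distributed as a product of independent $\mathrm{Beta}(a_j,r/2)$ variables, with $a_j=(n-r-j+1)/2$ for $1\le j\le k$ \cite[\S3.7]{mardia}. Put $b=(1-\tau)n/2$. Then $a_j\le n/2$ and $a_j-b\ge\tau n/4$. The moment of order $-b$ of the $j$th variable is therefore
\[\prod_{l=0}^{r/2-1}\frac{a_j+l}{a_j-b+l}\le(2/\tau)^{r/2}.\qedhere\]
\end{proof}

\begin{lemma}[Short messages]\label{lem:kraft}
Let the input of a scheme be a function of a random variable $W$ that is independent of the scheme's randomness. Let $Y$ be the decoded matrix, and let the message have expected length at most $N$ nats. Suppose $\E e^{f(W,Y_0)}\le K$ for every fixed matrix $Y_0$, and $f(W,Y)$ is nonnegative or integrable. Then $\E f(W,Y)\le N+\log K$.
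\end{lemma}
\begin{proof}
Condition on the scheme's randomness. Let the possible messages have lengths $l_j$ nats and decode to $Y_j$, and let $J$ index the message sent. Then $e^{f(W,Y)-l_J}\le\sum_je^{-l_j}e^{f(W,Y_j)}$. By Kraft's inequality, the right side has mean at most $K$. Remove the conditioning and apply Jensen's inequality.
\end{proof}

\section{Solution of the bilinear water-filling problem}

Let $w_0=\inf_{x,y\in(0,1)}c(x,y)/(xy)$. For $w\ge w_0$, put $\alpha=n/(2w)$ and $\beta=d/(2w)$. Let $g(w)$ be the larger root of
\begin{equation}\label{eq:quad}
g=(g+\alpha)(g+\beta),
\end{equation}
and set $x(w)=g(w)+\beta$ and $y(w)=g(w)+\alpha$. The proof below shows that these are well defined and lie in $(0,1)$.

\begin{lemma}[Optimal allocation]\label{lem:water}
If $\epsilon\ge\sum_{i\le k}\sigma_i^2$, it is optimal to drop every component, and $H=0$. Otherwise there are $\lambda>0$ and $p\in[0,1]$ for which the following allocation is optimal and has error $\epsilon$. With $w_i=\sigma_i^2/\lambda$, take $p_i=0$, $p$ or $1$ according as $w_i<w_0$, $w_i=w_0$ or $w_i>w_0$, and use the fidelities $x(w_i),y(w_i)$ when $w_i\ge w_0$. In this case:
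\begin{enumerate}
\item[(a)] Every allocation satisfies $\mathrm{cost}\ge H(\sigma,\epsilon)-(\mathrm{error}-\epsilon)/\lambda$.
\item[(b)] We have $w_0\ge\frac12(n+d)$, $\;1-g(w)\le\frac{3(n+d)}{4w}$, and $\epsilon/\lambda\le\frac54k(n+d)$.
\end{enumerate}
For every $\epsilon>0$:
\begin{enumerate}
\item[(c)] If $\epsilon'\ge\epsilon$, then $H(\sigma,\epsilon)\le H(\sigma,\epsilon')+\frac54k(n+d)(\epsilon'/\epsilon-1)$.
\item[(d)] The bounds \eqref{eq:explicit} hold, and $H(\sigma,\epsilon)\ge\frac12(n+d)\big(\log(\sigma_1^2/\epsilon)-1\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{One component}: We have $c(x,y)/(xy)\ge n/(2y)+d/(2x)$, and $c\to\infty$ as $x$ or $y$ tends to $1$. So $w_0$ is attained and is at least $(n+d)/2$. Taking $x=y=3/4$ gives $w_0\le\frac54(n+d)$.

Consider maximizing $wxy-c(x,y)$ over $[0,1)^2$. The origin is a maximizer if $w\le w_0$, and there is an interior maximizer if $w\ge w_0$. At an interior maximizer, stationarity gives $y(1-x)=\alpha$ and $x(1-y)=\beta$. Thus $g=xy$ solves \eqref{eq:quad}, with $x=g+\beta$ and $y=g+\alpha$. The other root is $g'=\alpha\beta/g=(1-x)(1-y)$. The Hessian has determinant $w^2(g/g'-1)$, which must be nonnegative. Hence $g=g(w)$. Since $g+g'=1-\alpha-\beta$ and $g'\le\sqrt{\alpha\beta}$,
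\[1-g=\alpha+\beta+g'\le\tfrac32(\alpha+\beta)=\frac{3(n+d)}{4w}.\]

\textbf{The water level}: For every $\lambda$ and $p$, the stated allocation minimizes $\mathrm{cost}+\mathrm{error}/\lambda$, because this objective separates over $i$ and is affine in each $p_i$. Its error equals $\sum_{i\le k}\sigma_i^2$ for large $\lambda$ and tends to $0$ as $\lambda\to0$. The error is continuous in $\lambda$ except at the points $\sigma_i^2/w_0$, where varying $p$ fills the jump. Some choice therefore gives error exactly $\epsilon$. This proves optimality and (a). Component $i$ contributes at most $w_0$ to $\epsilon/\lambda$ if $w_i\le w_0$, and at most $\frac34(n+d)$ otherwise. This completes (b).

\textbf{Consequences}: Part (c) is trivial if $H(\sigma,\epsilon)=0$. Otherwise, apply (a) and (b) to an optimal allocation for $\epsilon'$. For \eqref{eq:explicit}, drop the components with $\sigma_i^2\le\epsilon/k$, and keep the others with $1-x_i=1-y_i=\epsilon/(2k\sigma_i^2)$. Each component has error at most $\epsilon/k$, which gives the first inequality. The second follows from concavity of the logarithm. Finally, suppose $t=\epsilon/\sigma_1^2<1$. Feasibility forces $p_1,x_1,y_1\ge1-t$, so $H\ge\frac12(n+d)(1-t)\log(1/t)$. The last claim follows from $t\log(1/t)\le1$.
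\end{proof}

When $n=d$, the common fidelity $x(w)=y(w)$ is the larger root of $x(1-x)=\alpha$, and it increases with $w$. At $w_0$ it is the minimizer $0.715\ldots$ of $-\log(1-x)/x^2$. This gives the threshold of $0.906$ bit quoted in \S\ref{sec:water}.

\section{Error and code length of the dithered lattice quantizer}

Let $C$ be the covariance matrix of the uniform distribution on the Voronoi cell of $\Lambda=\Z^\ell G$. Define the scale-invariant quantity
\[\Gamma(\Lambda)=\frac12\log\frac{2\pi e\,\F C}{\sqrt\ell\,|\det G|^{2/\ell}}.\]
For example, $\Gamma(\Z)=\frac12\log(\pi e/6)$, which is $0.1764\ldots$ nats or $0.25461\ldots$ bits.

\begin{lemma}[Quantizer]\label{lem:quant}
Fix $\Lambda$ and $\delta>0$, and let $M$ be a sufficiently large odd integer depending only on them. For all $n$, all $x\in(0,1)$ and all $X\in\Real^{n\times\ell}$ with $\op X\le1$, the error $E=\widehat X-X$ in \eqref{eq:fidelity} satisfies
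\[\E E=0,\qquad\E E^\top E\preccurlyeq aC_M .\]
The pair $(o,Z)$ has a prefix code, not depending on $X$, whose expected length in nats is at most
\[n\ell\Big(\frac12\log\frac1{1-x}+\Gamma(\Lambda)+\delta\Big)+\ell\log M+3 .\]
\end{lemma}
\begin{proof}
\textbf{Error}: In any one row, the first rounding has mean zero and covariance at most $G^\top G/(4M^2)$. Given its outcome, the element added next is uniform on $\mathcal V$, because $o$ is uniform. That element has mean zero since $\mathcal V=-\mathcal V$. So each row of $\Q_\Lambda(T)-T$ has mean zero and covariance at most $C_M$. Summing over rows and rescaling gives the first claim. Independence between rows is not needed.

\textbf{Code length}: Put $v=1+1/a=1/(1-x)$ and $T=\sqrt{n/a}\,X$. As $\Tr C_M\le\sqrt\ell\,\F{C_M}=\ell$, we have $\E\F{\Q_\Lambda(T)}^2\le n\ell/a+n\ell=n\ell v$. Write down $o$. Then code the rows $q\in(\Z^\ell+o)G$ by arithmetic coding, as if they were independent with probabilities $e^{-\lVert q\rVert^2/(2v)}/\Theta_o$, where $\Theta_o$ is the normalizing sum. The total length is at most
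\[n\log\Theta_o+\frac{\F{\Q_\Lambda(T)}^2}{2v}+\ell\log M+3 .\]
Let $t_j$ be the Gram--Schmidt lengths of the rows of $G$, so that $\prod_jt_j=|\det G|$. The cosets partition $\Lambda/M$, so Lemma~\ref{lem:theta} and $v\ge1$ give
\[\E\Theta_o=M^{-\ell}\sum_{q\in\Lambda/M}e^{-\lVert q\rVert^2/(2v)}\le\frac{(2\pi v)^{\ell/2}}{|\det G|}\prod_j\Big(1+\frac{t_j}M\Big).\]
By Jensen's inequality, the first two terms of the length have mean at most
\[n\ell\Big(\frac12\log v+\frac12\log\frac{2\pi e}{|\det G|^{2/\ell}}+\frac{\max_jt_j}M\Big).\]
The set $\mathcal V$ lies in the closed Voronoi cell and contains every point of $\Lambda/M$ in its interior. Hence, at any fixed scale, $C_M\to C$ as $M\to\infty$, by convergence of Riemann sums. The rescaled basis therefore converges to the one for which $\F C=\sqrt\ell$. So the last two terms in the parentheses, which do not depend on $n$, $x$ or $X$, have a sum that tends to $\Gamma(\Lambda)$.
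\end{proof}

\begin{lemma}[Good dual pairs]\label{lem:dual}
For all large $\ell$ there is a lattice $\Lambda\subset\Real^\ell$ with $\max\{\Gamma(\Lambda),\Gamma(\Lambda^*)\}\le O(\log^2\ell/\ell)$.
\end{lemma}
\begin{proof}
A lattice with covering radius $\varrho$ has covering density $\omega_\ell\varrho^\ell/|\det G|$. By \cite[Thm.~1.2 and Cor.~1.4]{orw}, there is an absolute constant $c$ such that a Haar--Siegel random lattice has covering density at most $c\ell^3$ with probability tending to one. The Haar--Siegel measure is invariant under duality. By a union bound, as in \cite[\S1.1]{orw}, some lattice and its dual both satisfy this bound.

Take either one, and scale it so that $|\det G|^{2/\ell}=2\pi e$. The lower bound on $\omega_\ell$ gives $\Tr C\le\varrho^2\le\ell+O(\log\ell)$. The uniform distribution on the cell has entropy $\frac\ell2\log(2\pi e)$. Gaussians maximize entropy for a given covariance, so $\det C\ge1$. The eigenvalues $\mu_j$ of $C$ therefore satisfy
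\[\sum_j(\sqrt{\mu_j}-1)^2\le\sum_j(\mu_j-1-\log\mu_j)=O(\log\ell),\]
where the inequality is $\log\sqrt\mu\le\sqrt\mu-1$. In particular $\max_j(\sqrt{\mu_j}+1)^2=O(\log\ell)$, and so $\F{C-I}^2=O(\log^2\ell)$. It follows that
\[\F C^2=\F{C-I}^2+2\Tr C-\ell\le\ell+O(\log^2\ell).\]
At this scale, $\Gamma=\frac14\log(\F C^2/\ell)$, which proves the lemma.
\end{proof}

\section{Dual-LPLR algorithm: Proof of Thm.~\ref{thm:upper}}\label{app:upper}

Fix $M$ large enough that Lemma~\ref{lem:quant} holds, with the slack $\delta$ of the algorithm, for $\Lambda$, $\Lambda^*$ and $\Z$. We condition on the sketch $S$ except where Lemma~\ref{lem:rsvd} is averaged.

\textbf{Error of one block}: Consider a block $I$ of size $\ell$; singletons are the case $\ell=1$. Write $\widehat X=X+E$ and $\widehat V_I=V_I+E'$, and put $a=1/x-1$, $b=1/y-1$ and $\gamma=\bar sxy$. The block's share of $LR-\widehat A$ is
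\[F_I=(\gamma-\bar s)XV_I^\top+\gamma\big(EV_I^\top+XE'^\top+EE'^\top\big).\]
Since $E$ and $E'$ are independent and centered, the four terms are orthogonal in expectation. Let $C_M'$ be the analogue of $C_M$ for $\Lambda^*$. Lemma~\ref{lem:quant} gives $\E\F{EV_I^\top}^2\le a\ell$, $\E\F{XE'^\top}^2\le b\ell$, and
\[\E\F{EE'^\top}^2=\Tr\big(\E[E^\top E]\,\E[E'^\top E']\big)\le ab\,\F{C_M}\F{C'_M}=ab\ell .\]
As $a+b+ab=1/(xy)-1$, we obtain
\begin{equation}\label{eq:block}
\E\F{F_I}^2\le\ell\Big[(\gamma-\bar s)^2+\gamma^2\Big(\frac1{xy}-1\Big)\Big]=\ell\,\bar s^2(1-xy).
\end{equation}

\textbf{Total error}: Given the kept set, the $F_I$ are independent, and $\E F_I$ lies in the span of $\{u_iv_i^\top:i\in I\}$. A dropped index contributes $-s_iu_iv_i^\top$, of squared norm at most $\bar s_i^2$. The matrices $u_iv_i^\top$ are orthogonal to each other, and to $A-\widehat A$ by Lemma~\ref{lem:rsvd}. All cross terms therefore vanish. Averaging over the kept set gives
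\[\E\F{LR-A}^2\le\F{A-\widehat A}^2+\sum_{i\le k}\bar s_i^2(1-p_ix_iy_i)\le\F{A-\widehat A}^2+\epsilon .\]
Averaging over $S$ with Lemma~\ref{lem:rsvd} proves \eqref{eq:goal}. The whole argument applies equally to $\widehat A=A_k$.

\textbf{Cost of rounding the spectrum}: We have $\bar s_i^2\le(1+\delta)\sigma_i^2+\delta\epsilon/k$. Put $\epsilon_0=\epsilon(1-\delta)/(1+\delta)$. An allocation with error at most $\epsilon_0$ for $\sigma$ has error at most $(1+\delta)\epsilon_0+\delta\epsilon=\epsilon$ for $\bar s$. By Lemma~\ref{lem:water}(c) and $\delta\le\frac12$,
\begin{equation}\label{eq:roundH}
H(\bar s,\epsilon)\le H(\sigma,\epsilon_0)\le H(\sigma,\epsilon)+5\delta k(n+d).
\end{equation}

\textbf{Header}: Since $j_1\ge\dots\ge j_k\ge0$, writing $j_k$ and the successive differences in unary takes $k+j_1=O_\delta(k+h)$ bits. The kept set takes $k$ bits. From these the decoder recomputes the fidelities, the blocks and the scales. The terms $\ell\log M+3$ of Lemma~\ref{lem:quant} sum to $O(k\log M+k)$.

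\textbf{Part (a)}: By Lemma~\ref{lem:quant}, a kept index takes at most $c(x_i,y_i)+(\Gamma(\Z)+\delta)(n+d)$ further nats in expectation. By \eqref{eq:roundH}, the sum has mean at most $H(\sigma,\epsilon)+(\Gamma(\Z)+6\delta)k(n+d)$. For $\delta=10^{-5}$ we have $(\Gamma(\Z)+6\delta)/\log2<0.255$.

\textbf{Part (b)}: Let $\delta=\theta/15$, and use Lemma~\ref{lem:dual} to fix $\Lambda$ with $\Gamma(\Lambda),\Gamma(\Lambda^*)\le\delta$. An index in a full block takes at most $c(x_i,y_i)+2\delta(n+d)$ nats. A singleton takes at most $\Gamma(\Z)(n+d)<(n+d)/5$ more.

To bound this surcharge, let $w_i=\bar s_i^2/\lambda$ and $K=\frac32e^{1/\delta}$. If $w_i\ge Kw_0$, then Lemma~\ref{lem:water}(b) gives $1-x_i,\,1-y_i\le1-g(w_i)\le e^{-1/\delta}$. Hence $c(x_i,y_i)\ge(n+d)/(2\delta)$, and the surcharge is at most $\delta c(x_i,y_i)$. The other kept indices have $w_i\in[w_0,Kw_0)$. This interval meets $O(\delta^{-2})$ levels of the geometric grid, and each level has fewer than $\ell$ singletons. Their total surcharge is $O_\theta(n+d)$.

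Using \eqref{eq:roundH}, the expected length in nats is at most
\[(1+\delta)H(\sigma,\epsilon)+10\delta k(n+d)+O_\theta(n+d+h),\]
and $10\delta/\log2<\theta$.

\textbf{Running time}: Forming $AS$, $P$, $P^\top A$ and the truncated SVD takes $O(ndm)$ operations. Quantizing a row takes a fixed number of operations and one lookup in the fixed table $\mathcal V$. \qed

\section{Lower bound for arbitrary schemes}\label{app:lower}

\begin{theorem}[Optimality (formal)]\label{thm:lowerformal}
Let $n\ge d$, and let $r>k$ be an even integer with $\tau=2(r+k)/d<1$. Put $\zeta=\sqrt{k/(r-k)}$, and let $\xi$ be as in Thm.~\ref{thm:lower}. Suppose that, on every matrix with singular values $\sigma_1,\dots,\sigma_d$, a scheme has expected squared error at most $\sum_{i>k}\sigma_i^2+\epsilon$ and expected length at most $N$ nats. Then
\[N\ge(1-\tau)H(\sigma,\epsilon)-\tfrac54k(n+d)\big[(1+\zeta)^2(1+\xi)^2-1\big]-kr\log(2/\tau).\]
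\end{theorem}
\begin{proof}
We may assume $N<H=H(\sigma,\epsilon)$. Let $A=U\diag(\sigma)V^\top$, where $U\in\Real^{n\times d}$ and $V\in\Real^{d\times d}$ are independent Haar matrices. Split this sum after $k$ terms as $A=A_k+A_\perp$, with $A_k=U_k\Sigma_kV_k^\top$ and $A_\perp=U_\perp\Sigma_\perp V_\perp^\top$. Let $Y$ be the decoded matrix, and put $D=\E\F{Y-A_k}^2$, which is finite.

\textbf{Removing the tail}: Given $U_k$ and $V$, we can write $U_\perp=WO$. Here $W$ is an orthonormal basis of the complement of $U_k$, and $O$ is a Haar $(n-k)\times(d-k)$ matrix. For a fixed $Y_0$,
\[\langle A_\perp,Y_0-A_k\rangle=\langle O,\,W^\top(Y_0-A_k)V_\perp\Sigma_\perp\rangle .\]
Put $\nu=3\sigma_{k+1}^2/(n-k)$. By Lemma~\ref{lem:haar}, for every $t>0$,
\[\E\exp\Big(t\langle A_\perp,Y_0-A_k\rangle-\tfrac12t^2\nu\F{Y_0-A_k}^2\Big)\le1 .\]
Lemma~\ref{lem:kraft} gives $\E\langle A_\perp,Y-A_k\rangle\le N/t+t\nu D/2$, and the infimum over $t$ is $\sqrt{2\nu ND}$. Expanding $\F{A_\perp-(Y-A_k)}^2$ in the error guarantee now yields $D-2\sqrt{2\nu ND}\le\epsilon$. Consequently,
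\begin{equation}\label{eq:D}
\sqrt D\le\sqrt\epsilon+2\sqrt{2\nu N}\le(1+\xi)\sqrt\epsilon .
\end{equation}

\textbf{An allocation and its error}: Let $P_1$ and $P_2$ contain the top $r$ left and right singular vectors of $Y$, with ties broken by a fixed rule. For $i\le k$, define
\[x_i=\sigma_i(P_1^\top U_k)^2,\qquad y_i=\sigma_i(P_2^\top V_k)^2 .\]
The truncation $Y_r$ has the form $P_1KP_2^\top$, and the closest such matrix to $A_k$ has $K=P_1^\top A_kP_2$. By \eqref{eq:horn},
\[\F{A_k-Y_r}^2\ge\F{A_k}^2-\F{P_1^\top U_k\Sigma_kV_k^\top P_2}^2\ge\sum_{i\le k}\sigma_i^2(1-x_iy_i).\]
Lemma~\ref{lem:trunc} and \eqref{eq:D} then give
\begin{equation}\label{eq:err}
\E\sum_{i\le k}\sigma_i^2(1-x_iy_i)\le(1+\zeta)^2(1+\xi)^2\epsilon .
\end{equation}

\textbf{Its cost}: We have
\[\sum_{i\le k}c(x_i,y_i)=-\frac n2\log\det(I-U_k^\top P_1P_1^\top U_k)-\frac d2\log\det(I-V_k^\top P_2P_2^\top V_k).\]
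If $Y$ is replaced by a fixed matrix, the two determinants are independent. Lemma~\ref{lem:wilks}, in dimensions $n$ and $d$, then bounds the mean of $\exp\big((1-\tau)\sum_ic(x_i,y_i)\big)$ by $(2/\tau)^{kr}$. For the actual $Y$, Lemma~\ref{lem:kraft} gives
\begin{equation}\label{eq:cost}
(1-\tau)\,\E\sum_{i\le k}c(x_i,y_i)\le N+kr\log(2/\tau).
\end{equation}

\textbf{Combining the bounds}: By \eqref{eq:cost}, all $x_i,y_i<1$ almost surely, so they form an allocation with $p_i=1$. Apply Lemma~\ref{lem:water}(a) to it and take expectations. By \eqref{eq:err} and Lemma~\ref{lem:water}(b),
\[\E\sum_{i\le k}c(x_i,y_i)\ge H-\tfrac54k(n+d)\big[(1+\zeta)^2(1+\xi)^2-1\big].\]
Substituting this into \eqref{eq:cost} proves the theorem.
\end{proof}

\subsection{Derivation of Thm.~\ref{thm:lower}}

Take $r=2\lceil\rho d/2\rceil$. Since $\rho d\ge1$, we have $\rho d\le r\le3\rho d$. With $k=\rho^3d$ and $\rho\le\frac18$, this gives $r>k$, $2\rho\le\tau\le7\rho<1$ and $\zeta\le2\rho$. Also $kr\log(2/\tau)\le3kd\rho\log(1/\rho)$. Substitute these into Thm.~\ref{thm:lowerformal} and divide by $\log2$. \qed

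\subsection{Sharpness for bounded rank}

\begin{proposition}\label{prop:sphere}
Let $n,d\ge2$. For any prescribed singular values, there is a scheme with expected squared error at most $\F{A_k-A}^2+\epsilon$ and expected length at most $\B^*+O(k\log(nd))$ bits.
\end{proposition}
\begin{proof}
Use the optimal allocation for $(\sigma,\epsilon)$. To describe a unit vector $u\in\Real^n$ at fidelity $x$, share a sequence of independent uniform unit vectors, and send the index of the first one, $q$, with $\langle q,u\rangle\ge\sqrt x$. Projecting this cap onto $u^\perp$ shows that its probability is
\[\pi_x\ge\frac{\omega_{n-1}(1-x)^{(n-1)/2}}{n\omega_n}\ge\frac{(1-x)^{n/2}}{2n}.\]
The index is geometric, with entropy at most $\log(e/\pi_x)$. It can therefore be coded in $\frac n2\log\frac1{1-x}+O(\log n)$ nats on average. By symmetry $\E q=\mu u$, where $\mu\ge\sqrt x$ depends only on $n$ and $x$. So $q/\mu$ is unbiased, with mean squared error at most $1/x-1$. Describe each kept left and right singular vector in this way, independently. The error calculation of App.~\ref{app:upper} then applies with $\ell=1$, $\widehat A=A_k$ and $\bar s=\sigma$.
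\end{proof}

\section{Fixed-length format: Approximation error analysis}

\subsection{Upper bound}

The uniformly dithered quantizer of \cite{lplr} has $2^\B$ equally spaced levels spanning $[-\varrho,\varrho]$. It rounds an input in this range to a neighboring level, without bias and with variance at most $\varrho^2/(2^\B-1)^2$. We combine it with a random inner rotation, a device also used in \cite{sao}, and with clipping.

\begin{theorem}[Fixed-length upper bound (formal)]\label{thm:fixedupper}
Let the rows of $A$ have norm at most $\Rm$, let $k+2\le m\le\min\{n,d\}$, and let $\eta=\epsilon/(n\Rm^2)\le1$. Put $t=2\sqrt{\log(48\sqrt k/\eta)}$, and suppose
\[\B\ge\log_2\Big(1+\frac{2t}{\sqrt\eta}\Big),\qquad\B'\ge\log_2\Big(1+2t\sqrt{\frac d{k\eta}}\Big).\]
Take $V$ from Alg.~\ref{alg}, and let $O$ be a Haar $k\times k$ matrix. Clip the entries of $AVO$ and $O^\top V^\top$ to the ranges $t\Rm/\sqrt k$ and $t/\sqrt k$ respectively. Obtain $L$ and $R$ by quantizing the results entrywise, with these ranges and with $\B$ and $\B'$ bits. Then \eqref{eq:goal} holds.
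\end{theorem}
\begin{proof}
Condition on $V$, and let $\bar X,\bar Y$ be the clipped matrices. The rows of $AV$ have norm at most $\Rm$, and those of $V$ have norm at most $1$. Clipping does not increase any entry in magnitude, so $\F{\bar X}^2\le n\Rm^2$ and $\F{\bar Y}^2\le k$.

\textbf{Clipping error}: A coordinate $z$ of a uniform point on the sphere of radius $\sqrt k$ in $\Real^k$ satisfies $\Pr(|z|>u)\le2e^{-u^2/2}$. Hence
\[\E(|z|-t)_+^2\le\int_0^\infty4u\,e^{-(t+u)^2/2}\,du\le4e^{-t^2/2}.\]
Summing over entries gives $\E\F{\bar X-AVO}^2\le4n\Rm^2e^{-t^2/2}$ and $\E\F{\bar Y-O^\top V^\top}^2\le4ke^{-t^2/2}$. Now
\[\bar X\bar Y-AVV^\top=(\bar X-AVO)O^\top V^\top+\bar X(\bar Y-O^\top V^\top).\]
Its root mean square norm is at most $4\sqrt{kn}\,\Rm e^{-t^2/4}=\eta\sqrt n\,\Rm/12$. Since $\F{A-AVV^\top}\le\sqrt n\,\Rm$, the triangle inequality gives
\[\E\F{\bar X\bar Y-A}^2\le\F{A-AVV^\top}^2+\epsilon/4 .\]

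\textbf{Rounding error}: Given $O$, the rounding errors are independent and centered. Their variances are at most $v_1=\eta\Rm^2/(4k)$ in $L$ and $v_2=\eta/(4d)$ in $R$. They add at most
\[nv_1\F{\bar Y}^2+dv_2\F{\bar X}^2+ndk\,v_1v_2\le\epsilon/4+\epsilon/4+\epsilon/16\]
to the expected squared error. Finally, $\F{A-AVV^\top}\le\F{A-\widehat A}$, because the rows of $\widehat A$ lie in the span of $V$. Lemma~\ref{lem:rsvd} finishes the proof.
\end{proof}

\subsection{Lower bound}

A guarantee in expectation implies that good factors exist, so it suffices to rule out their existence. We normalize $\Rm=1$ and let the ranges of both grids depend on $A$. Up to scale, a $\B$-bit grid consists of the odd integers of magnitude less than $2^\B$.

\begin{theorem}[Fixed-length lower bound (formal)]\label{thm:fixedlower}
Let $k\le\min\{n,d\}$. Suppose every $A\in\Real^{n\times d}$ of rank at most $k$, with row norms at most $1$, has factors with $\F{LR-A}^2\le\eta n$.
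\begin{enumerate}
\item[(a)] If $L$ has $m<n$ columns and entries on a $\B$-bit grid, while $R$ is any real matrix, then
\[\B\ge\frac k{2m}\Big[\Big(1-\frac mn\Big)\log_2\frac1\eta-\log_2(\pi e)\Big].\]
\item[(b)] There are absolute constants $c_0,C_0>0$ with the following property. If $d\ge2k$, $\eta\le c_0/k$, and $R$ has $k$ rows and entries on a $\B'$-bit grid, while $L$ is any real matrix, then
\[\B'\ge\frac12\Big(1-\frac kd\Big)\log_2\frac d{k\eta}-C_0 .\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part (a)}: Take $A=[X,0]$, with $X$ in the cube $[-k^{-1/2},k^{-1/2}]^{n\times k}$ of volume $(4/k)^{nk/2}$. Up to scale there are at most $2^{nm\B}$ choices of $L$. For each, let $\Pi$ project onto an $m$-dimensional space containing its columns. Every $X$ served by this $L$ lies in the ellipsoid
\[\frac{\F{\Pi X}^2}{2n}+\frac{\F{(I-\Pi)X}^2}{2\eta n}\le1,\]
whose volume is at most $(4\pi e/k)^{nk/2}\eta^{(n-m)k/2}$. These ellipsoids cover the cube, so $2^{nm\B}(\pi e)^{nk/2}\eta^{(n-m)k/2}\ge1$. Take logarithms.

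\textbf{Part (b), the hard instance}: Let $Z\in\Real^{k\times(d-k)}$ have independent $\mathcal N(0,1/d)$ entries. The standard bound $\E\op Z\le(\sqrt k+\sqrt{d-k})/\sqrt d\le\sqrt2$ shows that $\op Z\le3$ with probability at least $\frac12$. Let the columns of $W\in\Real^{n\times k}$ be normalized indicators of disjoint sets of size $\lfloor n/k\rfloor$. Its rows have squared norm at most $2k/n$. When $\op Z\le3$, the matrix
\[A=\sqrt{n/(20k)}\;W\,[I,Z]\]
therefore has row norms at most $1$.

Multiply its approximation by $W^\top$ and rescale. With $K=2^{\B'}$, we obtain a real $k\times k$ matrix $J$ and matrices $R_1,R_2$ of odd integers of magnitude less than $K$, such that
\[JR_1=I+E_1,\qquad JR_2=Z+E_2,\qquad\F{E_1}^2+\F{E_2}^2\le20k\eta .\]
For small $c_0$ we have $\op{E_1}\le\frac12$. Then $R_1$ is invertible, and $R_1^{-1}R_2-Z=(I+E_1)^{-1}(E_2-E_1Z)$. Hence
\begin{equation}\label{eq:near}
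\F{Z-R_1^{-1}R_2}^2\le1280\,k\eta .
\end{equation}

\textbf{Part (b), counting}: Put $q=k(d-k)$ and $v=1280k\eta/q$. Then $v\le2560\eta/d\le1/d$ for small $c_0$. Fix an invertible $R_1$. By Markov's inequality, the probability that \eqref{eq:near} holds for some integer matrix $R_2$ is at most
\[e^{q/2}\sum_{R_2}\E\,e^{-\F{Z-R_1^{-1}R_2}^2/(2v)}
=\Big(\frac{ev}{v+1/d}\Big)^{q/2}\sum_{R_2}e^{-\F{R_1^{-1}R_2}^2/(2(v+1/d))}.\]
Write $R_1=TO$ with $T$ lower triangular and $O$ orthogonal. Then $\lVert R_1^{-1}z\rVert=\lVert T^{-1}z\rVert$ and $|T_{jj}|\le K\sqrt k$. Apply Lemma~\ref{lem:theta} to $T^{-1}$, once for each column of $R_2$. The probability is then at most $\big[C_1\sqrt\eta\,(1+K\sqrt{k/d})\big]^q$, with $C_1$ absolute.

There are at most $K^{k^2}$ choices of $R_1$, and together they must account for probability at least $\frac12$. Taking $q$th roots gives
\[1\le2C_1\sqrt\eta\;K^{k/(d-k)}\big(1+K\sqrt{k/d}\big).\]
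If $K\le\sqrt{d/k}$, then $K^{k/(d-k)}\le(d/k)^{k/d}<2$, and this inequality fails for small $c_0$. So $K>\sqrt{d/k}$, and the inequality gives $K^{d/(d-k)}\ge\sqrt{d/(k\eta)}/(4C_1)$. Take logarithms.
\end{proof}

\subsection{A counterexample to the LPLR budget}\label{app:counter}

Take $n=d$, $k=1$, $m=3$ and $\Rm=\epsilon=1$, and let $A$ have rank one and row norms at most $1$. Both condition numbers in \cite[Thm.~G.2]{lplr} equal $1$, and its restriction on the tolerance reads $\epsilon\le12$. If $\sigma_1\ge1$, both of its thresholds for $\B$ are $\log_2O(\sqrt{\log n})$. That theorem would then provide an $L$ with $O(\log\log n)$ bits per entry and an $R$ with $\F{LR-A}^2\le1$. If $\sigma_1<1$, the same is achieved by $R=0$. But Thm.~\ref{thm:fixedlower}(a), with $\eta=1/n$, requires $\B\ge\frac16\log_2n-O(1)$. This is a contradiction for large $n$.

The step responsible is in the proof of \cite[Lemma~F.1]{lplr}. Applied to $\Phi=A_k^\top$ and an $m\times d$ matrix $G$ with $\mathcal N(0,1/m)$ entries, it bounds $\E\F{\Phi(G\Phi)^\dagger}^2$ by $\kappa(A_k)^2m^2/(d-m-1)$. However, if $W$ is an orthonormal basis of the range of $\Phi$, then $\Phi(G\Phi)^\dagger=W(GW)^\dagger$. The expectation is therefore exactly $km/(m-k-1)$, which does not decrease with $d$.

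\end{document}
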